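# Sharing the cost with optimal strictness: A randomized 2-strict algorithm for Steiner forest

Claude

*Autonomous unpublished manuscript*

## Abstract

A Steiner forest algorithm is *β-strict* if the optimum cost can be divided among the terminal pairs so that β times the share of a pair suffices to connect it, given the forest computed without it. Strict algorithms are the main ingredient of sampling algorithms for rent-or-buy network design.

Becchetti, Könemann, Leonardi and Pál [2] traded strictness against cost with a β-strict algorithm of approximation ratio $2+2/(\beta-2)$. This ratio is unbounded as β approaches 2. We ask whether that is necessary.

For randomized algorithms it is not. We give a greedy algorithm with random lifetimes that is 3-approximate and exactly 2-strict, both in expectation. No algorithm with a bounded approximation ratio is β-strict for any $\beta<2$, so this strictness is optimal. The same method gives expected approximation ratios of 4.5 for multicommodity rent-or-buy and 5.05 for multicast rent-or-buy.

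## 1 Introduction

In the *minimum-cost Steiner forest* problem the input is an undirected graph $G=(V,E)$ with costs $c_e\ge 0$ and a set $R$ of terminal pairs. We seek a cheapest forest that connects each pair. In the *multicommodity rent-or-buy* problem (MROB), each pair $g$ also has a weight $f_g$. An edge $e$ can be bought for everyone at cost $Mc_e$, or rented by pair $g$ at cost $f_gc_e$. The *multicast* rent-or-buy problem has arbitrary groups of terminals in place of pairs.

Gupta, Kumar, Pál and Roughgarden [5], building on [6], linked these problems through *strict cost shares*. Remove one pair, run a Steiner forest algorithm on the others, and measure the extra cost of connecting the removed pair. The algorithm is β-strict if these extra costs add up to at most β times the optimum. An α-approximate and β-strict algorithm yields an $(\alpha+\beta)$-approximation for MROB. When all pairs share a sink, strictness 2 is attainable [5].

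For general pairs, Becchetti et al. [2] followed the primal-dual algorithm of Agrawal, Klein and Ravi [1] with a phase of budgeted growth. Varying the budget gives the curve
$$\alpha=2+\frac{2}{\beta-2},$$
which has a pole at $\beta=2$. They also analyzed a special case that, among other things, excludes what they call interfering terminals. In that case the pole is absent, and they obtain $\alpha=3$ at $\beta=2$ [2, Theorem 4].

Fleischer, Könemann, Leonardi and Schäfer [3] later proved that the 2-approximation of [1] is itself 3-strict for pairs and 4-strict for groups. This gives ratio 5 for MROB and ratio 6 for multicast rent-or-buy, the best published ratios we know of. Gupta and Kumar [4] obtained a stronger form of strictness with larger constants. None of these results reaches strictness 2, and so they leave a question about the curve of [2]: *must the approximation ratio diverge as the strictness tends to 2?*

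**Our Contribution.** We show that the guarantee of the special case in [2] can be achieved on every instance by a randomized algorithm. All guarantees for randomized algorithms below, including running times, are in expectation.

**Theorem 1** *There is a randomized polynomial-time algorithm for the minimum-cost Steiner forest problem that is 3-approximate and 2-strict in expectation.*

A simple example shows that the strictness cannot be lowered.

**Theorem 2** *No Steiner forest algorithm whose expected approximation ratio is bounded by a function of the number of pairs is β-strict for any $\beta<2$. This holds for randomized algorithms of unlimited running time.*

A shorter version of our analysis applies to groups.

**Theorem 3** *For arbitrary terminal groups there is a randomized polynomial-time algorithm that is 4-approximate and 3-strict in expectation.*

Our bounds on cost and on strictness are not tight on the same instances. Adding them instance by instance gives the following.

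**Corollary 1** *There are randomized polynomial-time algorithms with expected approximation ratio 4.5 for MROB and 5.05 for multicast rent-or-buy.*

Our algorithm is a timed greedy algorithm in the style of Gupta and Kumar [4]. Lifetimes proportional to the distance between mates come from Könemann et al. [7], and stretching lifetimes to gain strictness comes from [5]. The new ingredient is a single scale-invariant Poisson clock. Under this clock a pair at distance $D$ survives until time $x\ge 2D$ with probability $2D/x$. The expected price of a connection of length $x$ is then exactly $\min\{x,2D\}$. Balancing a rare large purchase against a small certain payment is familiar from online algorithms, for example [8]. Here it lets us charge all distance scales to one traversal of an optimal tree without losing a constant factor.

We do not settle whether a deterministic constant-factor algorithm can be 2-strict, or whether the ratio 3 in Theorem 1 can be lowered.

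**Organization of this paper.** Section 2 defines strictness and proves Theorem 2. Section 3 presents the algorithm and bounds its cost. Section 4 derives Theorem 1 from a technical lemma, which is proved in Section 5. Section 6 treats groups and rent-or-buy.

## 2 Steiner forests and strict cost shares

A *demand* $g$ is a set of at least two terminals, and a *pair* is a demand of size two. Each terminal belongs to one demand and sits at a node of $G$. Several terminals may share a node. A forest is feasible for a set $R$ of demands if each demand lies within one of its components. We write $\mathrm{opt}_R$ for the least cost of such a forest.

Let $D_g$ be the largest distance between two terminals of $g$, and put $D_v=D_g$ for $v\in g$. We assume that $G$ is connected. After contracting edges of cost zero and dropping trivial demands, we may also assume $D_g>0$.

Let $G|F$ be the graph obtained by contracting the trees of a forest $F$, and let $c_{G|F}(u,v)$ be its shortest-path metric. Let $c_{G|F}(g)$ be the least cost, in this metric, of a tree on the terminals of $g$ and at most one further node. This tree can be found by minimum spanning tree computations. For a pair, $c_{G|F}(g)$ is the distance between its terminals.

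**Definition 1** *Let $F_{-g}$ be the forest that a possibly randomized algorithm computes for $R\setminus\{g\}$, and let $r_g=c_{G|F_{-g}}(g)$. The algorithm is β-strict if every instance has cost shares $\chi_g\geq 0$ with*

1. $\sum_{g\in R}\chi_g\le \mathrm{opt}_R$, *and*
2. $\mathbb E\,r_g\le\beta\chi_g$ *for all $g\in R$.*

Equivalently, $\sum_g\mathbb E\,r_g\le\beta\cdot\mathrm{opt}_R$. The shares are used only in the analysis, and the algorithm need not compute them.

**Proof of Theorem 2:** Take a root $o$, $N$ clients, and one hub for every set of $k$ clients. Join each hub to $o$ and to its $k$ clients by edges of cost 1. A set $S$ of $k$ clients defines the instance with pairs $\{v,o\}$, $v\in S$. Its optimum is at most $k+1$.

Choose $S$ uniformly at random, and then choose $v\in S$ uniformly. Given $S\setminus\{v\}$, the client $v$ is uniform among the other $N-k+1$ clients. Let α be the ratio of the algorithm on $k-1$ pairs. The forest $F$ computed for $S\setminus\{v\}$ has expected cost at most $\alpha k$, so its edges touch at most $2\alpha k$ nodes in expectation.

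If $c_{G|F}(v,o)<2$, then $v$ is within distance 1 of a touched node. Every node is within distance 1 of at most $k$ clients. This event therefore has probability at most $\delta=2\alpha k^2/(N-k+1)$. Hence some $S$ satisfies $\sum_g\mathbb E\,r_g\ge 2k(1-\delta)$, and so $\beta\ge 2k(1-\delta)/(k+1)$. Let $N\to\infty$ and then $k\to\infty$. ∎

## 3 A greedy algorithm with random lifetimes

This section applies to arbitrary demands. The algorithm has a parameter $\kappa\ge 1$. Theorem 1 uses $\kappa=2$.

### 3.1 Choosing lifetimes

Let Π be a Poisson process on $(0,\infty)$ with intensity $d\tau/\tau$, and let $\ell(L)$ be its first point in $[L,\infty)$. We say that a quantity is *known at $L$* if it is determined by $\Pi\cap(0,L)$.

**Lemma 1** *Let $X\ge 0$ be finite and known at $L$. Conditioned on $\Pi\cap(0,L)$, the event $X\le\ell(L)$ has probability $\min\{1,L/X\}$, and $X\cdot\mathbf 1[X\le\ell(L)]$ has expectation $\min\{X,L\}$.*

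**Proof:** The points in $[L,\infty)$ are independent of the earlier points. For $x\ge L$, the interval $[L,x)$ contains no point with probability $\exp(-\int_L^x d\tau/\tau)=L/x$. ∎

For a demand $g$ and each $v\in g$, set
$$L_v=L_g=\kappa D_g,\qquad \ell_v=\ell_g=\ell(L_g).$$
Terminal $v$ is *alive* at the times $\tau\in[0,\ell_v]$ and *dead* afterwards. A terminal with larger $L_v$ never dies earlier. Since Π has no point in $[L_v,\ell_v)$, the same terminals are alive at times $L_v$ and $\ell_v$. This set of terminals is known at $L_v$.

### 3.2 The algorithm

Algorithm $\mathtt{CLOCK}_\kappa$ has two phases.

**[Lifetime Phase]** Take a demand $g$ of smallest $L_g$ among those without a lifetime. Draw $U$ uniformly from $(0,1]$. Assign the lifetime $L_g/U$ to every remaining demand $g'$ with $L_{g'}\le L_g/U$. Repeat until all demands have lifetimes. This produces the distribution described above.

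**[Connection Phase]** Start with $F=\emptyset$ and let the time τ increase from 0. At time τ, while two alive terminals in different components have distance at most τ in $G|F$, add a shortest path of $G|F$ between them to $F$. Break ties by a fixed rule. Return $F$ when all terminals are dead.

There are fewer than $|V|$ purchases, and the time of the next one is found by shortest-path computations. The bits of each $U$ can be generated as comparisons require them.

Let $F^\tau$ be the forest after the purchases at time τ. By construction,
$$u,v\text{ alive at }\tau\ \text{ and }\ c_{G|F^\tau}(u,v)\le\tau\quad\Longrightarrow\quad u,v\text{ are connected in }F^\tau. \tag{1}$$
Taking $\tau=\ell_g\ge D_g$ shows that the output connects every demand $g$.

### 3.3 A process on a line

For the analysis, fix a tree $T$ of an optimal forest for $R$, and let $R_T\neq\emptyset$ be the set of demands that it connects. Let $g^*\in R_T$ have the largest diameter, and write $D_T=D_{g^*}$. Choose $s^*,t^*\in g^*$ at distance $D_T$.

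Doubling the edges of $T$ outside its $s^*,t^*$-path gives a walk from $s^*$ to $t^*$ through all nodes of $T$. Place each terminal of $R_T$ at one of its visits, with $s^*$ first and $t^*$ last. We regard the result as a line running from left to right. A *segment* is the part of the line between two consecutive terminals. Its length is at least their distance in $G$. The total length $\Lambda_T$ of the line satisfies
$$\Lambda_T\le 2c(T)-D_T,\qquad\text{and also}\qquad D_T\le c(T). \tag{2}$$

We run the following process on the line, using the same lifetimes. Initially all segments are *open*. Two terminals are *neighbors* at time τ if both are alive and no alive terminal lies between them. Their *gap* is the set of open segments between them. At time τ, every nonempty gap of total length at most τ is *closed*.

If the gap between $u$ and $v$ is closed, with $u$ on the left, we call this set of segments the *piece* $(u,v)$. Its *ends* are $u$ and $v$, and its *span* is the whole interval $[u,v]$.

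**Lemma 2** *Pieces are disjoint, and each is closed at a time equal to its length. A terminal alive at τ is not interior to the span of any piece closed by time τ. Any two spans are nested or have disjoint interiors.*

**Proof:** A segment is closed only once. After the closings at time τ, all nonempty gaps are longer than τ, and deaths only merge gaps. This proves the first statement. The terminals interior to a span are dead when its piece is closed, which proves the second. The third follows by applying the second to the ends of the later piece. ∎

We couple all runs of the algorithm by giving them the same Π. For $g\in R_T$, call a piece *$g$-free* if it is closed by time $\ell_g$ and neither of its ends is in $g$.

**Lemma 3** *Consider the run on $R\setminus\{g\}$ and a time $\tau\le\ell_g$.*

*(a) The ends of every $g$-free piece closed by time τ are connected in $F^\tau$.*

*(b) For terminals $x,y$ on the line, $c_{G|F^\tau}(x,y)$ is at most the length of $[x,y]$ minus the lengths of the $g$-free pieces that are closed by time τ and have their spans inside $[x,y]$.*

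*In the run on $R$, statement (a) holds for all pieces and all times.*

**Proof:** Statement (a) implies (b). Indeed, the maximal spans of the pieces in (b) have disjoint interiors. We cross these spans for free and walk along the other segments.

We prove (a) by induction on the closing time. Let the $g$-free piece $(u,v)$ be closed at time τ. All terminals of $g$ are alive, so none lies in $[u,v]$. Thus each previously closed segment of $[u,v]$ belongs to an earlier $g$-free piece with span inside $[u,v]$. Crossing these spans for free gives $c_{G|F^\tau}(u,v)\le\tau$, and (1) applies. The same induction works for the run on $R$. ∎

### 3.4 The cost of the forest

**Lemma 4** *The forest $F$ computed by $\mathtt{CLOCK}_\kappa$ on $R$ satisfies*
$$\mathbb E\,c(F)\le\sum_T(\Lambda_T+\kappa D_T)\le(1+\kappa)\cdot\mathrm{opt}_R .$$

**Proof:** Rank the terminals by $L_v$, breaking ties in a fixed way. Let $\theta_v$ be the first time at which the component of $v$ contains a terminal of higher rank, or $\infty$ if there is no such time.

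A purchase at time τ costs at most τ and joins two components that contain alive terminals. The highest-ranked terminals of these two components are then alive too. The lower of the two, say $v$, has $\theta_v=\tau$ and is never again highest in its component. Hence
$$c(F)\le\sum_{v:\ \theta_v\le\ell_v}\theta_v .$$

For $v$ on the line of $T$, let $\eta_v$ be the first time at which a chain of pieces, viewed as edges between their ends, links $v$ to a terminal of higher rank. Add the pieces one at a time. Each determines $\eta_v$ for at most one terminal $v$, and that value equals the length of the piece. So the finite values $\eta_v$ on this line sum to at most $\Lambda_T$.

Fix $v$. Let $\hat\theta_v$ and $\hat\eta_v$ be the corresponding times when the clock is replaced by $\Pi\cap(0,L_v)$, so that the terminals alive at $L_v$ never die. These two values are known at $L_v$. The modified processes agree with the original ones up to and including time $\ell_v$. Lemma 3 holds for the modified lifetimes by the same proof, so $\hat\theta_v\le\hat\eta_v$.

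Suppose $v$ is not the highest-ranked terminal of $T$. Then $\hat\eta_v$ is finite, because in the modified process all gaps are eventually closed and the maximal spans link all surviving terminals. Lemma 1 gives
$$\mathbb E\big[\theta_v;\ \theta_v\le\ell_v\big]=\mathbb E\min\{\hat\theta_v,L_v\}\le\mathbb E\min\{\hat\eta_v,L_v\}=\mathbb E\big[\eta_v;\ \eta_v\le\ell_v\big],$$
where $\mathbb E[X;A]$ is the expectation of $X$ restricted to the event $A$. For the highest-ranked terminal of $T$, Lemma 1 bounds the leftmost expression by $L_v=\kappa D_T$. Summing over all terminals and using (2) proves the lemma. ∎

## 4 Analyzing the strictness of Algorithm $\mathtt{CLOCK}_2$

We continue with a fixed tree $T$, and first distribute the length of its line among the terminals. The definitions and Lemma 5 apply to arbitrary demands and any κ.

For $v\ne s^*$, let $q(v)$ be the left neighbor of $v$ at time $\ell_v$. Define:

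- $P_v$, the total length of the pieces $(u,v)$ with $u\ne q(v)$;
- $Y_v$, the total length of the segments of $[q(v),v]$ that lie in no piece with an end strictly between $q(v)$ and $v$;
- $B_v=Y_v\cdot\mathbf 1[Y_v\le\ell_v]$.

The terminals strictly between $q(v)$ and $v$ die before $L_v$. So $q(v)$, $P_v$ and $Y_v$ are known at $L_v$.

The segments counted in $Y_v$ are the gap of $q(v)$ and $v$ when these two become neighbors. They form the piece $(q(v),v)$ if $Y_v\le\ell_v$, and otherwise they are still open after time $\ell_v$. The pieces with right end $v$ thus have total length $P_v+B_v$.

Define the *need* and the *surplus* of $v$ by
$$n_v=P_v+\min\{Y_v,D_v\},\qquad \sigma_v=\min\{Y_v,L_v\}-\min\{Y_v,D_v\}\ge0 .$$
By Lemma 1 and the disjointness of pieces,
$$\sum_{v\ne s^*}\mathbb E[n_v+\sigma_v]=\sum_{v\ne s^*}\mathbb E[P_v+B_v]\le\Lambda_T. \tag{3}$$

The process on the line is symmetric under reflection. We write $q'(v),P'_v,Y'_v,B'_v,n'_v$ for the mirror images of these quantities. They are defined for $v\ne t^*$.

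Now fix $g\in R_T$, and let $F^\tau$ refer to the run on $R\setminus\{g\}$. A segment is *exposed* if it lies in no $g$-free piece. Let $\mathrm{len}(x,y)$ be the total length of the exposed segments in $[x,y]$. A *contact* is a terminal that belongs to $g$, or is a neighbor of a terminal of $g$ at some time up to $\ell_g$.

**Lemma 5** *Let $x,y$ be contacts.*

*(a) Every $g$-free piece with a segment in $[x,y]$ has its span inside $[x,y]$.*

*(b) If all these pieces are closed by time $\tau\le\ell_g$, then $c_{G|F^\tau}(x,y)\le\mathrm{len}(x,y)$. In particular, this inequality holds for $\tau=\ell_g$.*

*(c) For $v\in g\setminus\{s^*\}$,*
$$\mathrm{len}(q(v),v)=\begin{cases}P_v+Y_v&\text{if }q(v)\notin g,\\ P_v+Y_v+P'_{q(v)}&\text{if }q(v)\in g.\end{cases}$$

**Proof:** We show that no contact is interior to the span of a $g$-free piece. For terminals of $g$ this follows from Lemma 2. Suppose $x$ is at some time the left neighbor of $v\in g$. A piece with $x$ interior to its span is closed after $x$ dies. If this happens by time $\ell_g$, its right end must be $v$, so it is not $g$-free. Right neighbors are symmetric. This proves (a), and (b) follows from Lemma 3.

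For (c), consider a piece with an end strictly between $q(v)$ and $v$. It is $g$-free unless its right end is $v$, or its left end is $q(v)$ and $q(v)\in g$. The exceptional pieces have total lengths $P_v$ and $P'_{q(v)}$, respectively. The segments in no such piece are those counted in $Y_v$, and they are exposed. ∎

For the rest of this section and in Section 5, all demands are pairs and $\kappa=2$.

### 4.1 The strictness of $\mathtt{CLOCK}_2$: A simple case

**Lemma 6** *Let $g=\{s,t\}$. Suppose that in $G|F^{\ell_g}$ the terminals $s$ and $t$ are within distances $x$ and $y$, respectively, of terminals outside $g$ that are alive at $\ell_g$. Then $r_g\le x+y$.*

**Proof:** Since $r_g\le D_g$, we may assume $x+y<D_g$. The two outside terminals are then within distance $x+D_g+y<2D_g\le\ell_g$ of each other. By (1) they are connected. ∎

Let $g=\{s,t\}\ne g^*$, with $s$ to the left of $t$, and suppose $q(t)\ne s$. Then
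$$r_g\le n_s+n_t .$$
This is immediate if $Y_s$ or $Y_t$ is at least $D_g$. Otherwise it follows from Lemmas 5 and 6, applied to $q(s)$ and $q(t)$. If this case always occurred, then (2), (3) and $r_{g^*}\le D_T$ would already give strictness 2.

### 4.2 The strictness of $\mathtt{CLOCK}_2$: The general case

When $q(t)=s$, the walk from $s$ to $t$ has the additional cost $P'_s$. The pieces counted in $P'_s$ have already been assigned to their right ends in (3). The next lemma shows that, in expectation, the surpluses of those right ends cover the difference. It is proved in Section 5.

**Lemma 7** *Let $g=\{s,t\}\in R_T\setminus\{g^*\}$, with $s$ to the left of $t$. Then*
$$\mathbb E\,r_g\le\mathbb E\Big[n_s+n_t+\sum_{w:\ q(w)=s}\sigma_w\Big].$$

**Lemma 8** $\ \sum_{g\in R_T}\mathbb E\,r_g\le\Lambda_T+D_T/2$.

**Proof:** Sum Lemma 7 over $g\ne g^*$. Each need and each surplus is used at most once, and $n_{t^*}$ is not used. By (3) the sum is at most $\Lambda_T-\mathbb E\,n_{t^*}$. By reflection it is also at most $\Lambda_T-\mathbb E\,n'_{s^*}$.

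Next we claim that $r_{g^*}\le n'_{s^*}+n_{t^*}$. We may assume that the right side is less than $D_T$, so neither $Y'_{s^*}$ nor $Y_{t^*}$ is truncated. If $q(t^*)=s^*$, Lemma 5 gives $r_{g^*}\le P'_{s^*}+n_{t^*}$. Otherwise apply Lemmas 5 and 6 to $q'(s^*)$ and $q(t^*)$. This proves the claim.

Since also $r_{g^*}\le D_T$, we get $r_{g^*}\le(D_T+n'_{s^*}+n_{t^*})/2$. Add the expectation of this bound to the average of the two bounds in the first paragraph. ∎

**Proof of Theorem 1:** By Lemma 4, $\mathtt{CLOCK}_2$ is 3-approximate. By Lemma 8 and (2), $\sum_{g\in R_T}\mathbb E\,r_g\le 2c(T)$ for every tree $T$ of the optimal forest. The shares $\chi_g=\mathbb E\,r_g/2$ therefore satisfy Definition 1 with $\beta=2$. ∎

## 5 A general bound on the cost of connecting a pair

Fix $g=\{s,t\}$ as in Lemma 7, and write $D=D_g$. In the run without $g$, the two neighbors of $s$ may become connected to each other. We then need to pay only for the cheaper side of $s$. We record these savings and compare them with the needs of the terminals to the right of $s$.

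### 5.1 Observations: Bypassing a missing terminal

A *candidate* is a terminal $w\notin g$ with $L_w\le L_g$ and $q(w)=s$. It is the right neighbor of $s$ at time $\ell_w\le\ell_g$. So the candidates lie between $s$ and $t$, and they die at distinct times, from left to right.

Let $u(w)$ be the left neighbor of $s$ at time $\ell_w$. It lies in $[q(s),s]$ and never moves to the right from one candidate to the next. Both $w$ and $u(w)$ are contacts.

We maintain two terminals $u^\circ$ and $w^\circ$, initially both equal to $s$. For each candidate $w$, from left to right, do the following.

1. Put $a_w=\mathrm{len}(u(w),u^\circ)$ and $b_w=\mathrm{len}(w^\circ,w)$.
2. If $a_w>D$, stop the whole procedure. Otherwise call $w$ *tested*.
3. If $a_w+b_w\le\ell_w$, call $w$ *successful* and replace $(u^\circ,w^\circ)$ by $(u(w),w)$.

The *saving* of a tested candidate is
$$K_w=\max\{a_w,b_w\}\cdot\mathbf 1[a_w+b_w\le\ell_w].$$

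**Lemma 9** *Let $w\notin g$ be a terminal on the line with $L_w\le L_g$.*

*(a) Whether $w$ is tested is known at $L_w$. If it is tested, then $a_w$ and $b_w$ are known at $L_w$ as well.*

*(b) If $w$ is successful, then $u(w)$ and $w$ are connected in $F^{\ell_w}$, and all segments of $[u(w),w]$ are closed by time $\ell_w$.*

*(c) If $w$ is tested, then $Y_w\le b_w$.*

**Proof:** Whether $w$ is a candidate is known at $L_w$, and so is $u(w)$. Consider a $g$-free piece with a segment in $[u(w),w]$. By Lemma 5(a), its span lies inside $[u(w),s]$ or inside $[s,w]$. It therefore has an end strictly inside one of these intervals, and that end dies before $L_w$. Hence

$$\text{every $g$-free piece with a segment in }[u(w),w]\text{ is closed before time }L_w. \tag{4}$$

All earlier candidates also die before $L_w$. Statement (a) now follows by induction over the candidates.

We prove (b) by induction too. Let $u^\circ,w^\circ$ be the values just before $w$ is tested. They are equal or already connected. By (4) and Lemma 5(b), the distance from $u(w)$ to $w$ in $G|F^{\ell_w}$ is at most $a_w+b_w\le\ell_w$. Both terminals are alive and outside $g$, so (1) connects them.

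A segment of $[u(w),w]$ that is not closed before time $\ell_w$ is exposed, by (4). By induction it lies outside $[u^\circ,w^\circ]$. The two gaps at $s$ thus have lengths at most $a_w$ and $b_w$, and both are closed by time $\ell_w$.

For (c), the segments counted in $Y_w$ are exposed, since every $g$-free piece inside $[s,w]$ has an end strictly between $s$ and $w$. None of them lies in $[s,w^\circ]$. Indeed, by (b) and Lemma 2, each segment there belongs to a piece with right end in $(s,w^\circ]$. So all of them contribute to $b_w$. ∎

### 5.2 A bound for every outcome of the clock

**Lemma 10** *For every outcome of Π,*
$$r_g\le n_s+n_t+\sum_{w\text{ tested}}(B_w-K_w).$$

**Proof:** Let $u^\circ,w^\circ$ denote the final values. Write $B$ and $K$ for the sums of $B_w$ and $K_w$ over the tested candidates. All distances in this proof are in $G|F^{\ell_g}$. We begin with three estimates.

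*The cost of reaching $u^\circ$ and $w^\circ$.* At each success, we can pass from the component of the old pair $(u^\circ,w^\circ)$ to that of the new pair by walking either left or right. By Lemmas 5(b) and 9(b), the distance from $s$ to the final $u^\circ$ and $w^\circ$ is therefore at most
$$m:=\sum_{w\text{ successful}}\min\{a_w,b_w\}=\mathrm{len}(u^\circ,s)+\mathrm{len}(s,w^\circ)-K. \tag{5}$$

*The right side of $s$.* If $(s,x)$ is a piece with $\ell_x<\ell_g$, then $x$ is a candidate and the piece has length $B_x$. By Lemma 9(b), every exposed segment of $[s,w^\circ]$ lies in a piece $(s,x)$ where $x$ equals $w^\circ$ or dies before it. Every such $x$ is tested. Consequently,
$$\mathrm{len}(s,w^\circ)\le B,\qquad\text{and}\qquad P'_s\le B\ \text{ if all candidates are tested.} \tag{6}$$

*The left side of $s$.* We claim that
$$n_s\ge\mathrm{len}(u^\circ,s)+\min\{\mathrm{len}(q(s),u^\circ),\,D\}. \tag{7}$$
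If $Y_s\le D$, then $n_s=\mathrm{len}(q(s),s)$ and (7) holds.

Now let $Y_s>D$. Suppose that a segment counted in $Y_s$ lies in $[u^\circ,s]$. Take the first successful $w$ for which $[u(w),s]$ contains such a segment. By Lemma 9(b), that segment is closed by time $\ell_w\le\ell_s$. It can only belong to the piece $(q(s),s)$, so $u(w)=q(s)$. By the choice of $w$, all segments counted in $Y_s$ then contribute to $a_w$. This gives $Y_s\le a_w\le D$, a contradiction. Hence $\mathrm{len}(u^\circ,s)\le P_s$, and (7) follows from $n_s=P_s+D$.

Let $Q=n_s+n_t+B-K$ be the bound to be proved. By (5) and (7),
$$Q\ \ge\ m+\min\{\mathrm{len}(q(s),u^\circ),D\}+n_t+\big(B-\mathrm{len}(s,w^\circ)\big). \tag{8}$$
All four terms on the right are nonnegative, the last one by (6).

If $\mathrm{len}(q(s),u^\circ)\ge D$ or $Y_t\ge D$, then $Q\ge D\ge r_g$. Assume that neither holds. Then $n_t=P_t+Y_t$. Moreover, the procedure did not stop in Step 2, because stopping implies $\mathrm{len}(q(s),u^\circ)>D$. So all candidates are tested.

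**[Case 1: $q(t)\ne s$]** Terminal $s$ is within distance $m+\mathrm{len}(q(s),u^\circ)$ of $q(s)$, and $t$ is within distance $n_t$ of $q(t)$. Lemma 6 and (8) give $r_g\le Q$.

**[Case 2: $q(t)=s$]** Lemma 5(c) and (6) give $\mathrm{len}(s,t)=P'_s+n_t\le B+n_t$. Going from $s$ to $w^\circ$ and then to $t$, we obtain
$$r_g\le m+\mathrm{len}(w^\circ,t)\le m+n_t+B-\mathrm{len}(s,w^\circ)\le Q.\qquad∎$$

### 5.3 Taking expectations

**Proof of Lemma 7:** Fix a terminal $w\notin g$ with $L_w\le L_g$, and condition on $\Pi\cap(0,L_w)$. By Lemma 9(a), this determines whether $w$ is tested. If it is, the conditioning also determines $a_w$, $b_w$ and $Y_w$.

By Lemma 1, the conditional expectation of $B_w$ is $\min\{Y_w,L_w\}$. For $K_w$ there are two possibilities.

- If $a_w+b_w\le L_w$, then $w$ is certain to succeed, and $K_w\ge b_w\ge Y_w$ by Lemma 9(c).
- Otherwise the conditional expectation of $K_w$ is
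$$\max\{a_w,b_w\}\cdot\frac{L_w}{a_w+b_w}\ \ge\ \frac{L_w}{2}=D_w .$$

In both cases the conditional expectation of $B_w-K_w$ is at most $\min\{Y_w,L_w\}-\min\{Y_w,D_w\}=\sigma_w$. Every tested $w$ has $q(w)=s$, and surpluses are nonnegative. Taking expectations in Lemma 10 completes the proof. ∎

## 6 Terminal groups and rent-or-buy

### 6.1 Strictness for groups

For groups we do not use the savings of Section 5. We pay for some pieces twice instead, and average over the two directions of the line.

**Lemma 11** *Let the demands be arbitrary. Put $h=0$ if $\kappa=3$, and $h=1/60$ if $\kappa=5/2$. Then*
$$\sum_{g\in R_T}\mathbb E\,r_g\le\tfrac32(1+h)\,\Lambda_T .$$

**Proof:** Fix $g$, write $D=D_g$, and condition on $\Pi\cap(0,L_g)$. A *block* is a maximal sequence of terminals of $g$ that are consecutive among the terminals alive at $\ell_g$.

Within a block, join each terminal $v$ other than the leftmost to $q(v)$. By Lemma 5 this costs at most
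$$\min\{D,\ P_v+Y_v+P'_{q(v)}\}\le n_v+P'_{q(v)}.$$
If there is only one block, this connects $g$.

Otherwise we give each block an *exit*, an *anchor* and an *allowance*:

- For a block not containing $s^*$, these are its leftmost terminal $v$, the terminal $q(v)$, and $n_v$.
- For the block containing $s^*$, they are its rightmost terminal $y$, the terminal $q'(y)$, and $n'_y$.

All of these are known at $L_g$. Every anchor lies outside $g$ and is alive at $\ell_g$. By Lemma 5, an exit with allowance $x<D$ is within distance $x$ of its anchor in $G|F^{\ell_g}$.

Let $v_0$ be an exit of least allowance. If that allowance is at least $D$, join all other exits directly to $v_0$. Each of them pays at most its allowance.

Otherwise join $v_0$ to the component $C$ of its anchor. Consider another exit, with allowance $x$. If $x<D$ and $D+2x\le\ell_g$, its anchor lies in $C$ by (1), and we join the exit to $C$ at cost at most $x$. In all other cases we join it to $v_0$ at cost at most $D$. The resulting tree uses only one node besides the terminals of $g$, namely $C$.

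An exit with $x\ge D$ pays at most $x$. By Lemma 1, an exit with $x<D$ pays in expectation at most
$$x+(D-x)\max\Big\{0,\ 1-\frac{\kappa D}{D+2x}\Big\}.$$
For $\kappa=3$ the second term is zero. For $\kappa=5/2$ it is zero unless $x>3D/4$, and then it equals
$$\frac{(D-x)(2x-3D/2)}{D+2x}\le\frac{D^2/32}{5D/2}=\frac D{80}\le\frac x{60}.$$
So every exit pays at most $1+h$ times its allowance in expectation.

Now sum over $g\in R_T$. Each $n_v$ and each $P'_v$ is used at most once. The only other charge is the term $\min\{Y'_y,D_T\}$ in $n'_y$, which occurs when $g^*$ has several blocks. Since $y$ is known at $L_{g^*}$, Lemma 1 bounds the expectation of this charge by that of $B'_y$, the length of the piece $(y,q'(y))$.

Let $H$ be the total length of the pieces $(u,v)$ such that either $\ell_u>\ell_v$, or $u\in g^*$ and $v\notin g^*$. The pieces counted in the $P'_v$, together with the piece $(y,q'(y))$, are distinct pieces of this kind. With (3) we obtain
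$$\sum_{g\in R_T}\mathbb E\,r_g\le(1+h)(\Lambda_T+\mathbb E\,H).$$
The same bound holds with the mirror image $H'$ in place of $H$. No terminal on the line dies after $g^*$, so no piece is counted in both $H$ and $H'$. Thus $H+H'\le\Lambda_T$, and averaging the two bounds proves the lemma. ∎

**Proof of Theorem 3:** Apply Lemmas 4 and 11 with $\kappa=3$, and use (2). ∎

### 6.2 Rent-or-buy

We use the sample-and-augment algorithm of [5, 6]. We repeat its short analysis because we need it with a joint bound on cost and strictness.

**Proof of Corollary 1:** Write $F_S$ for the output of $\mathtt{CLOCK}_\kappa$ on a set $S$ of demands. We first show that every $S$ satisfies
$$\mathbb E\,c(F_S)+\sum_{g\in S}\mathbb E\,c_{G|F_{S\setminus\{g\}}}(g)\le\rho\cdot\mathrm{opt}_S, \tag{9}$$
with $\rho=4.5$ for pairs and $\rho=5.05$ for groups.

For pairs take $\kappa=2$. By Lemmas 4 and 8 and (2), a tree $T$ of an optimal forest for $S$ contributes at most
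$$2\Lambda_T+\tfrac52D_T\le4c(T)+\tfrac12D_T\le4.5\,c(T).$$
For groups take $\kappa=5/2$. By Lemmas 4 and 11 and (2), it contributes at most
$$2.525\,\Lambda_T+2.5\,D_T\le5.05\,c(T).$$
This proves (9).

Now consider a rent-or-buy instance with optimum $Z^*$. We may assume $M>0$. Put each demand $g$ into $S$ independently with probability $p_g=\min\{1,f_g/M\}$. Buy $F_S$, and for each $g\notin S$ rent a connection of length at most $c_{G|F_S}(g)$.

The set $S\setminus\{g\}$ is independent of the event $g\in S$, and $f_g(1-p_g)\le Mp_g$. The expected rental cost is therefore at most
$$\sum_g f_g(1-p_g)\,\mathbb E\,c_{G|F_{S\setminus\{g\}}}(g)\ \le\ M\cdot\mathbb E\sum_{g\in S}c_{G|F_{S\setminus\{g\}}}(g).$$
By (9), the expected total cost is at most $\rho M\cdot\mathbb E\,\mathrm{opt}_S$.

Finally, take the edges that an optimal rent-or-buy solution buys, together with those it rents for the demands in $S$. These edges connect every demand in $S$. Since $p_g\le f_g/M$, their expected cost is at most $Z^*/M$. The expected cost of the algorithm is thus at most $\rho Z^*$. ∎

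## References

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 24:440–456, 1995.

[2] L. Becchetti, J. Könemann, S. Leonardi, and M. Pál. Sharing the cost more efficiently: Improved approximation for multicommodity rent-or-buy. In *Proceedings, ACM-SIAM Symposium on Discrete Algorithms*, 2005. Theorem numbers refer to the full version of September 1, 2005.

[3] L. Fleischer, J. Könemann, S. Leonardi, and G. Schäfer. Strict cost sharing schemes for Steiner forest. *SIAM J. Comput.*, 39(8):3616–3632, 2010.

[4] A. Gupta and A. Kumar. Greedy algorithms for Steiner forest. In *Proceedings, ACM Symposium on Theory of Computing*, 2015. arXiv:1412.7693.

[5] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *J. ACM*, 54(3), Article 11, 2007.

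[6] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *Proceedings, ACM Symposium on Theory of Computing*, pages 365–372, 2003.

[7] J. Könemann, S. Leonardi, G. Schäfer, and S. van Zwam. A group-strategyproof cost sharing mechanism for the Steiner forest game. *SIAM J. Comput.*, 37(5):1319–1341, 2008.

[8] A. Meyerson. Online facility location. In *Proceedings, IEEE Symposium on Foundations of Computer Science*, 2001.
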